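\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\pa}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf Determination of Time-Dependent Coefficients of Stochastic
Hyperbolic Equations from a Single Source}
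\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We consider a linear stochastic hyperbolic equation whose coefficients are
smooth deterministic functions of space and time. One Brownian motion enters
through a multiplicative coefficient which vanishes nowhere and may be
constant. One suitably chosen source acts in an open set containing the
boundary, if there is one. On this set the coefficients are known and the
solution is recorded. Under a geometric control condition before and after one
instant, we prove that the law of the record determines the manifold and the
initial state, and determines all coefficients, including the principal ones,
in the causal diamond of the observation set. Uniqueness holds up to a
time-independent diffeomorphism and a positive factor. No analyticity,
convexity, smallness or genericity is assumed. The geometric control condition
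can be replaced by a long enough period in which the media are static and
self-adjoint. For undamped media that agree during a controllable initial
period and an observable final period, we also prove H\"older stability, with
any exponent below one, in terms of the responses to all sources.
\end{abstract}

\bigskip
\noindent{\bf 2020 Mathematics Subject Classification}. Primary 35R30, 60H15;
Secondary 35L05, 93B07.

\bigskip
\noindent{\bf Key Words}. Stochastic hyperbolic equation, inverse coefficient
problem, time-dependent metric, geometric control condition, state observation
problem.

\section{Introduction}

Fix $T>0$ and a compact connected smooth manifold $M$ with interior $M^\circ$
and possibly empty boundary. The closure of a smooth bounded domain of $\R^n$
is an example. Let $\cO$ be a nonempty open subset of $M$ with
$\pa M\subset\cO$, and write
\[
Q=(0,T)\times M,\qquad Q_\cO=(0,T)\times\cO .
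\]
Let $B$ be a real standard Brownian motion on a complete filtered probability
space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\mathbb P)$. We study the equation
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
dz_t-\Delta_{g(t)}z\,dt=\big[b_1z_t+b_2\cdot\nabla z+b_3z+f\big]dt+b_4z\,dB(t)
&\text{in }Q,\\[1mm]
z=0&\text{on }(0,T)\times\pa M,\\[1mm]
z(0)=z_0,\quad z_t(0)=z_1&\text{in }M.
\end{array}\right.
\end{equation}
Here $g(t)$ is a Riemannian metric, $b_2\cdot\nabla$ is a real vector field, and
$b_1,b_3,b_4$ are real functions. All of them are deterministic and smooth on
$[0,T]\times M$, and
\begin{equation}\label{nondeg}
b_4(t,x)\neq0\qquad\text{for all }(t,x)\in[0,T]\times M .
\end{equation}
The source $f\in L^2(Q_\cO)$, extended by zero, and the initial state
$(z_0,z_1)\in H:=H^1_0(M)\times L^2(M)$ are deterministic too. Equation
\eqref{sys} has a unique weak solution in
\[
L^2_\cF(\Omega;C([0,T];H^1_0(M)))\cap L^2_\cF(\Omega;C^1([0,T];L^2(M))).
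\]
Its restriction to $[0,T]\times\cO$, a random element of $C([0,T];L^2(\cO))$,
is called the \emph{record}. We put
\[
\cL=\pa_t^2-\Delta_{g(t)}-b_1\pa_t-b_2\cdot\nabla-b_3 .
\]

We compare \eqref{sys} with a second equation of the same kind, whose data carry
a hat and which also satisfies \eqref{nondeg}. We always assume that $\cO$ is a
common open subset of $M$ and $\hat M$ containing both boundaries, that the
coefficients agree on $[0,T]\times\cO$, and that the source is the same. For
uniqueness we use one source, chosen as follows.

\begin{condition}\label{cf}
$f\in C([0,T];L^2(\cO))$, and $f(t)\ne0$ except for countably many $t$. Every
$\f\in L^2(\cO)$ is the limit in $L^2(\cO)$ of a sequence $a_jf(s_j)$ with
$a_j\in\R$ and $s_j\to0$.
\end{condition}

\begin{remark}
Let $\{\f_j\}$ be a sequence of nonzero test functions which is dense in
$L^2(\cO)$. Let $\chi_j\ge0$ be smooth and positive exactly on
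$(T/(j+1),T/j)$. If $c_j>0$ tends to zero fast enough, then
$f=\sum_jc_j\chi_j(t)\f_j(x)$ is smooth and satisfies Condition \ref{cf}. This
choice does not involve the unknown coefficients.
\end{remark}

A \emph{light ray} is a maximal null geodesic of $-dt^2+g(t)$ in
$(0,T)\times M^\circ$, parametrized by $t$. Our geometric assumption is the
geometric control condition on both sides of one instant.

\begin{condition}\label{cg}
There is $t_*\in(0,T)$ such that every light ray through
$\{t_*\}\times(M\setminus\cO)$ meets both $(0,t_*)\times\cO$ and
$(t_*,T)\times\cO$.
\end{condition}

\begin{remark}
Conjugate points are allowed. For a time-independent metric on a domain, the
strictly convex function required in \cite[Condition 1.1]{Lu} forces all
geodesics to reach the boundary within a bounded time. It therefore implies
Condition \ref{cg} for large $T$.
\end{remark}

The \emph{causal diamond} $\cD$ consists of $Q_\cO$ and of the points $(t,x)$
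with the following two properties: some light ray through $(t,x)$ meets $Q_\cO$
before time $t$, and some light ray through $(t,x)$ meets $Q_\cO$ after time
$t$. It is defined by the first equation.

\begin{definition}\label{equiv}
The two equations are \emph{equivalent}, relative to $t_*$, if there are a
diffeomorphism $\psi:M\to\hat M$ and a positive
$\kappa\in C^\infty([0,T]\times M)$ with the following properties.
\begin{enumerate}
\item $\psi$ is the identity on $\cO$, $\kappa=1$ on $Q_\cO$, and
$2\kappa_t=(\psi^*\hat b_1-b_1)\kappa$ in $Q$.
\item In $\cD$ one has
\[
g=\psi^*\hat g,\qquad \cL=\kappa^{-1}(\psi^*\hat\cL)\,\kappa,\qquad
b_4=\psi^*\hat b_4 .
\]
\item If both equations are driven by the same Brownian motion, then
$\psi^*\hat z=\kappa z$ in $[0,t_*]\times M$ almost surely. In particular
$\psi^*\hat z_0=\kappa(0)z_0$ and $\psi^*\hat z_1=\kappa(0)z_1+\kappa_t(0)z_0$.
\end{enumerate}
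\end{definition}

The main result is a global uniqueness theorem.

\begin{theorem}\label{th1}
Assume Condition \ref{cf}, and let the first equation satisfy Condition
\ref{cg}. If the laws of the two records are equal, or merely not mutually
singular, then the two equations are equivalent.
\end{theorem}

The second result makes no assumption on light rays. When $M$ has no boundary,
it allows $\cO$ to be arbitrarily small.

\begin{theorem}\label{th2}
Assume Condition \ref{cf}. Let $[t_*-R,t_*+R]\subset[0,T]$, and suppose that for
each of the two equations
\begin{enumerate}
\item on this interval $b_1=0$, $b_2=0$, and $g$, $b_3$ do not depend on $t$;
\item every point of the manifold has $g(t_*)$-distance less than $R$ from $\cO$.
\end{enumerate}
If the laws of the two records are not mutually singular, then the two equations
are equivalent.
\end{theorem}

The third result is a stability estimate. It uses all sources. Let $z^f$ be the
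solution with source $f$ and zero initial state, and put
\[
\e=\sup_{\|f\|_{L^2(Q_\cO)}\le1}
\Big(\E\,\|z^f-\hat z^f\|^2_{H^1(Q_\cO)}\Big)^{1/2}.
\]

\begin{theorem}\label{th3}
Let $\hat M=M$, $b_1=\hat b_1=0$ and $0<T_1<T_2<T$, and let the coefficients of
the two equations agree for $t\notin(T_1,T_2)$. Suppose that the noise-free
Dirichlet problem has the following properties, for some $C_0>0$.
\begin{enumerate}
\item Each $Z\in H$ is reached from rest at time $T_1$ by a solution of
$\cL u=f$, with $f\in L^2((0,T_1)\times\cO)$ of norm at most $C_0\|Z\|_H$.
\item Finite energy solutions of $\cL u=0$ satisfy
$\|(u,u_t)(T_2)\|_H\le C_0\|u\|_{H^1((T_2,T)\times\cO)}$.
\end{enumerate}
Then for every $m\in\mathbb N$ and $\theta\in(0,1)$,
\begin{equation}\label{stab}
\|g-\hat g\|_{C^m(\overline Q)}+\sum_{i=2}^4\|b_i-\hat b_i\|_{C^m(\overline Q)}
\le C\e^\theta .
\end{equation}
The constant depends only on $M,\cO,T,T_1,T_2,C_0,m,\theta$, on positive lower
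bounds for $g,\hat g,|b_4|,|\hat b_4|$, and on bounds for finitely many
derivatives of the coefficients.
\end{theorem}

\begin{remark}
Properties 1 and 2 in Theorem \ref{th3} hold, for instance, if on each of the
two outer intervals the medium is static and satisfies the geometric control
condition \cite{BLR}. Between $T_1$ and $T_2$ the light rays are unrestricted.
\end{remark}

\begin{remark}
The region $\cD$ is optimal. Since first arrivals travel along light rays,
$\cD$ is the set of points which can both receive a signal from $Q_\cO$ and send
one to it. For zero initial state, finite speed of propagation shows that a
change of the coefficients in a compact set disjoint from $\overline\cD$ does
not change the record.
\end{remark}

\begin{remark}\label{meaning}
As in \cite{Lu}, one measurement means one random process. We do not assume that
$B$ is observed. By mutual singularity, one sample path almost surely
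distinguishes two given inequivalent equations. The exceptional null set may
depend on the pair.
\end{remark}

L\"u \cite{Lu} proved observability estimates for \eqref{sys} with a known,
time-independent principal part, and used them to determine the state. He closed
with the problem of recovering coefficients from a single measurement. He pointed
out that the deterministic methods, which go back to Bukhgeim and Klibanov
\cite{BK}, are obstructed by the lack of time differentiability and of
compactness. Later work on stochastic hyperbolic equations recovers sources and
initial data when the operator is known; see \cite{LZ,LW2} and the survey
\cite{LW1}. For a diffusion equation, \cite{FLW} recovers a noise coefficient
that depends on time only. In \cite{HLO}, one realization of an additive white
noise source determines the scattering relation of a static metric. That
nondegenerate noise can improve uniqueness for waves was shown in \cite{LL}, for
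unique continuation across characteristic surfaces.

For deterministic equations, there is a wide gap between static and
time-dependent coefficients, even when all sources are available. Static metrics
are determined by the boundary control method of Belishev and Kurylev
\cite{BeK,KKL}, which rests on Tataru's theorem \cite{Ta}. Kurylev and Lassas
\cite{KL} treated static non-self-adjoint operators under the geometric control
condition. The time-dependent case is known as the Lorentzian Calder\'on problem.
Eskin \cite{Es} determines the metric when it is analytic in time. Stefanov and
Yang \cite{SY} recover the lens relation and light ray transforms. Alexakis,
Feizmohammadi and Oksanen \cite{AFO} recover a potential for a known metric under
curvature bounds, and Oksanen, Rakesh and Salo \cite{ORS} prove rigidity of the
Minkowski metric. Feizmohammadi and Kian \cite{FK} recover a time-dependent
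potential in flat space from one specially designed source. For nonlinear
equations, Kurylev, Lassas and Uhlmann \cite{KLU} determine the conformal class
in a causal diamond through the interaction of waves.

Theorem \ref{th1} differs from these results in three respects. The equation is
linear, yet its principal part is an unknown function of $(t,x)$ which is only
smooth. The only geometric assumption is that light rays reach the observation
set. Finally, one source determines the metric, the lower order terms, the noise
coefficient and the initial state together. We know of no earlier result of this
kind, even when $b_4$ is a known constant. The theorem does not cover $b_4=0$, so
it does not solve the deterministic problem.

The proof reduces the time-dependent problem to a static one. The record
determines the response to every perturbation $h(t)b_4$ of the potential.
Commutators of these perturbations with the dynamics allow us to separate
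position from velocity, to apply the spatial operator at one instant, and to hold
a state fixed while time passes. Observability then gives a bounded similarity
between the two spatial operators frozen at $t_*$. To these, Tataru's theorem
applies in an artificial time variable.

Several of these ideas have known counterparts. The commutator calculus and the
similarity come from realization theory for bilinear systems \cite{DIR}. A
related finite-dimensional fact is that a second order system is determined, up
to a linear change of unknown, by knowing which solutions vanish at each time
\cite{AD}. Holding a state by repeated projections is the Zeno effect \cite{MS}.
Packing countably many inputs into one source is a device used in \cite{FK} and
elsewhere.

Section 2 contains the tools. Theorems \ref{th1}, \ref{th2} and \ref{th3} are
proved in Sections 3, 4 and 5. Section 6 applies Theorem \ref{th1} to state
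observation in an unknown medium, and Section 7 lists some questions that remain.

\section{Some preliminaries}

In Theorems \ref{th1} and \ref{th2} we replace $z$ by $z/\rho$ and $f$ by
$f/\rho$, where
\begin{equation}\label{rho}
\rho(t,x)=\exp\Big(\frac12\int_{t_*}^tb_1(s,x)\,ds\Big),
\end{equation}
and we do the same for the second equation. This removes $b_1$. It preserves the
hypotheses, including Condition \ref{cf}, because $\rho$ is smooth and positive
and $\rho=\hat\rho$ on $Q_\cO$. Thus the equation becomes
\begin{equation}\label{red}
dz_t=\big[P(t)z+f\big]dt+bz\,dB(t),
\end{equation}
where $b=b_4$ and $P(t)-\Delta_{g(t)}$ has order at most one. Adjoints and the
pairing $\la\cdot,\cdot\ra$ refer to the volume of $g(t_*)$.

For $h\in L^1(0,T)$ and $c\in\R$ we consider the deterministic Dirichlet problem
\begin{equation}\label{ctrl}
u_{tt}=\big[P(t)+h(t)b\big]u+cf .
\end{equation}
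It is well posed in both time directions in $H$ and, by transposition, in
$H_-:=L^2(M)\times H^{-1}(M)$. Its evolution operators are jointly strongly
continuous in the initial and final times. Let $S_h(t,s)p$ be the value $u(t)$ of
the solution with $c=0$ and $(u,u_t)(s)=(0,p)$.

The \emph{dual equation} has coefficients $P^\dagger(t)=P(T-t)^*$ and
$b^\dagger(t)=b(T-t)$, and no source. Its light rays are those of \eqref{red} with
time reversed. If $c=0$ and $v_{tt}=(P^*+hb)v$, then
$\la u_t,v\ra-\la u,v_t\ra$ is constant. Hence
\begin{equation}\label{dual}
S_h(t,s)^*=S^\dagger_{h(T-\cdot)}(T-s,T-t).
\end{equation}

We use two known results. The first collects standard forms of the interior
propagation of singularities; see \cite[Sections 23.1, 23.2 and 26.1]{Ho} and
\cite[Chapter VIII]{Tay}.

\begin{lemma}\label{prop}
Consider solutions of \eqref{ctrl} with $h=0$ and $c=0$.
\begin{enumerate}
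\item[\rm(i)] Let $(t,x)\in(0,T)\times M^\circ$. If every light ray through
$(t,x)$ contains a point near which $u$ is of class $H^1$, then $u$ is of class
$H^1$ near $(t,x)$.
\item[\rm(ii)] Let $p\in L^2(M)$ have compact support in $M^\circ$, and let
$(x,\xi)\in WF(p)$. Then $S_0(\cdot,s)p$ is singular along both light rays through
$(s,x)$ with velocities $\pm\xi^\sharp/|\xi|$.
\item[\rm(iii)] Let $(s,x)$ lie on a light ray $\gamma$. There are Cauchy data in
$H$ at time $s$ whose solution has singular support $\gamma$ during the life span
of $\gamma$. They can be chosen with support arbitrarily close to $x$, and
depending only on the coefficients near $(s,x)$.
\end{enumerate}
\end{lemma}

The second is Tataru's theorem, combined with finite speed of propagation; see
\cite{Ta}, \cite[Chapter 3]{KKL} and \cite[Section 6]{LaL}. Data in $L^2$ are
covered by mollifying in time.

\begin{lemma}\label{tat}
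Let $P$ be the sum of $\Delta_g$ and a first order operator, with smooth
time-independent coefficients. Let $\cC(\tau)y$ solve the Dirichlet problem for
$u_{\tau\tau}=Pu$ with data $(y,0)$ at $\tau=0$, where $y\in L^2(M)$. Let
$V\subset M$ be open and nonempty, and let $r>0$. Then $\cC(\tau)y=0$ in $V$ for
all $|\tau|<r$ if and only if $y=0$ in $V_r:=\{x: d_g(x,V)<r\}$.
\end{lemma}

Our first proposition passes from the law of the record to the family
\eqref{ctrl}.

\begin{proposition}\label{law}
Assume Condition \ref{cf}, and suppose that the laws of the records are not
mutually singular. Then, for every $h\in L^1(0,T)$, the two solutions of
\eqref{ctrl} with $c=1$ and with the given initial states agree on $Q_\cO$.
\end{proposition}

\begin{proof}
For $\beta\in C[0,T]$ with $\beta(0)=0$, consider
\begin{equation}\label{path}
z_t=v+\beta bz,\qquad v_t=Pz+f-\beta bv-(\beta b_t+\beta^2b^2)z,
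\end{equation}
with $(z,v)(0)=(z_0,z_1)$. The terms containing $\beta$ define a bounded operator
on $H$. The iterated Duhamel series therefore gives a solution $z^\beta$ which is
continuous and entire in $\beta$. By the product rule, $z^B$ solves \eqref{red};
there is no It\^o correction because $bz$ is $C^1$ in time. If $\beta'=h\in L^1$,
then $z^\beta$ solves \eqref{ctrl} with $c=1$. Let $\cR(\beta)$ and
$\hat\cR(\beta)$ be the records of $z^\beta$ and $\hat z^\beta$.

We claim that $\cR(\beta)=\hat\cR(\hat\beta)$ implies $\beta=\hat\beta$. Write
$z=z^\beta$. For $\f\in C_c^\infty(\cO\cap M^\circ)$, the function
$\sigma=\la bz,\f\ra$ is $C^1$, and
\begin{equation}\label{weak}
\la z_t(t)-z_t(s),\f\ra=\int_s^t\big(\la z,P^*\f\ra+\la f,\f\ra\big)dr
+\int_s^t\sigma\,d\beta .
\end{equation}
The last integral is defined by parts. Comparing with the second equation gives
$\int_s^t\sigma\,d(\beta-\hat\beta)=0$ for all $s,t$. So $\beta-\hat\beta$ is
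locally constant outside the closed set $F=\{t:z(t)|_\cO=0\}$.

Let $s\in F$ and $f(s)\ne0$, and choose $\f$ with $\la f(s),\f\ra\neq0$. Since
$\sigma(s)=0$, we have
$\int_s^t\sigma\,d\beta=\int_s^t\sigma'(r)(\beta(t)-\beta(r))dr=o(|t-s|)$. Thus
\eqref{weak} gives
\[
\la z(t),\f\ra=\la z_t(s),\f\ra(t-s)+\tfrac12\la f(s),\f\ra(t-s)^2+o(|t-s|^2),
\]
and $s$ is isolated in $F$. Hence $F$ is countable. The continuous function
$\beta-\hat\beta$ takes countably many values, so it is zero. This proves the
claim.

Let $\mathcal Z=\{\beta:\cR(\beta)=\hat\cR(\beta)\}$. If $\mathcal Z$ had Wiener
measure zero, its complement would contain a $\sigma$-compact set $K$ of full
measure. By the claim, $\cR(K)$ and $\hat\cR(K)$ would be disjoint Borel sets
carrying the two laws. So $\mathcal Z$ has positive measure.

Expand $B$ in the Schauder basis, with independent Gaussian coefficients
$\xi_1,\xi_2,\dots$. When $(\xi_j)_{j>k}$ is fixed, $\cR-\hat\cR$ is analytic in
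$(\xi_1,\dots,\xi_k)$. The conditional probability of $\mathcal Z$ is then $0$ or
$1$. Hence $\mathcal Z$ is a tail event up to a null set, and it has full measure
by Kolmogorov's law. It is closed and Wiener measure has full support, so it
contains every path.
\end{proof}

The next proposition is the place where the noise is used. In it, $M$ may be
disconnected. Let $\Theta$ be a bounded operator from $L^2(M)$ to $L^2(\cO)$. For
$0\le s<T$, let $N_s$ be the set of $(y,p,c)\in H_-\times\R$ with the following
property: for every $h\in L^1(0,T)$, the solution of \eqref{ctrl} with
$(u,u_t)(s)=(y,p)$ satisfies $\Theta u(t)=0$ for all $t\in[s,T]$. Put
\[
Y_s=\{p\in H^{-1}(M):(0,p,0)\in N_s\}.
\]
These are closed linear spaces. Let $U_h(t,s)$ be the evolution of $(u,u_t,c)$
under \eqref{ctrl}. By concatenating controls, and by continuity, we have
\begin{gather}
U_h(t,s)N_s\subset N_t\qquad(s\le t<T),\label{inv}\\
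W_k\in N_{s_k},\quad s_k\to s<T,\quad W_k\to W\text{ in }H_-\times\R
\quad\Longrightarrow\quad W\in N_s.\label{closed}
\end{gather}

\begin{proposition}\label{str}
Let $f\in C([0,T];L^2(M))$, let $b$ vanish nowhere, and let $0\le s\le t<T$.
\begin{enumerate}
\item[\rm(i)] If $(y,p,c)\in N_s$ and $(y,p)\in H$, then $y$, $p$ and $cf(s)$
belong to $Y_s$.
\item[\rm(ii)] If $y\in Y_s\cap L^2$, then $(y,0,0)\in N_s$. In particular
$\Theta y=0$.
\item[\rm(iii)] If $y\in Y_s\cap H^1_0$, then $P(s)y$ and $b(s)y$ belong to $Y_s$.
\item[\rm(iv)] $Y_s\cap L^2\subset Y_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $X=H\times\R$, $X_-=H_-\times\R$ and
\[
\cA(t)(y,p,c)=(p,\,P(t)y+cf(t),\,0),\qquad E_F(y,p,c)=(0,Fy,0).
\]
Let $K(t)$ be a matrix of multiplications by smooth functions, bounded on $X$ and
on $X_-$. We call it \emph{admissible} if $K(t)(N_t\cap X)\subset N_t$ for all
$t<T$. The admissible families form an algebra.

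{\bf Step 1.} We show that $E_b$ is admissible. Let $W\in N_s\cap X$ and
$h=\delta^{-1}1_{[s,s+\delta]}$. Duhamel's formula reads
\[
U_h(s+\delta,s)W=U_0(s+\delta,s)W
+\frac1\delta\int_s^{s+\delta}U_0(s+\delta,r)\big(0,b(r)u(r),0\big)dr .
\]
Since $\|h\|_{L^1}=1$, the energy is bounded uniformly in $\delta$. Hence
$\|u(r)-u(s)\|_{L^2}=O(\delta)$, and the right-hand side tends to $W+E_b(s)W$. By
\eqref{inv} and \eqref{closed}, $E_b(s)W\in N_s$.

{\bf Step 2.} If $K$ is admissible, then
\begin{equation}\label{der}
DK:=\pa_tK+K\cA-\cA K\quad\text{maps }N_s\cap X\text{ into }N_s .
\end{equation}
Indeed, for $W\in N_s\cap X$ the vector
\[
\frac{K(t)U_0(t,s)W-U_0(t,s)K(s)W}{t-s}
\]
lies in $N_t$ and tends to $(DK)(s)W$ in $X_-$ as $t\downarrow s$.

A direct computation gives
\[
(DE_F)(y,p,c)=(-Fy,\,Fp+F_ty,\,0).
\]
So $DE_b$ is admissible. Since $(DE_b)E_F=E_{bF}$, every $E_{b^k}$ with $k\ge1$
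is admissible. For small $\eta>0$, the polynomials $1-(1-\eta b^2)^k$ have no
constant term and tend to $1$ uniformly, because $b$ vanishes nowhere. Hence $E_1$
is admissible, and so is $DE_1=\operatorname{diag}(-1,1,0)$.

The three coordinate projections $\Pi_1,\Pi_2,\Pi_3$ are polynomials in $DE_1$, so
they are admissible too. Moreover
\[
(D\Pi_1)(y,p,c)=(p,-Py,0),\qquad (D\Pi_3)(y,p,c)=(0,-cf,0).
\]
Now (i) follows by applying $E_1$, $\Pi_2$ and $D\Pi_3$. For (ii), apply $D\Pi_1$
to $(0,y,0)$. For (iii), apply $D\Pi_1$ and $E_b$ to $(y,0,0)$.

{\bf Step 3.} Put $G(t,s)p=\pa_tS_0(t,s)p$. By \eqref{inv} and (i), $G(t,s)$ maps
$Y_s\cap L^2$ into $Y_t\cap L^2$. The energy inequality gives
$\|G(t,s)\|_{L^2\to L^2}\le e^{C(t-s)}$. For $p\in C_c^\infty(M^\circ)$, the
function $S_0(t,s)p-(t-s)p$ has zero Cauchy data and source $(t-s)P(t)p$.
Therefore
\[
\|G(t,s)p-p\|_{L^2}\le C_p(t-s)^2 .
\]
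Divide $[s,t]$ into $k$ equal parts by points $t_j$, and let
$G_k=G(t_k,t_{k-1})\cdots G(t_1,t_0)$. Then $\|G_k\|\le e^{CT}$, and telescoping
gives $\|G_kp-p\|_{L^2}=O(1/k)$ for such $p$. By density $G_kp\to p$ for all
$p\in L^2$. If $p\in Y_s\cap L^2$, then $G_kp\in Y_t$, and (iv) follows.
\end{proof}

We use Proposition \ref{str} in two ways. For \emph{one equation}, $\Theta$ is
restriction to $\cO$ and the source is zero. For \emph{the pair}, the manifold is
the disjoint union of $M$ and $\hat M$, and $\Theta(u,\hat u)=(u-\hat u)|_\cO$.
Unless stated otherwise, $N_s$ and $Y_s$ refer to the pair, and $Y_s^\dagger$
refers to the pair of dual equations.

Next comes the static step. It is a form of the boundary control method (compare
\cite{BeK,KL}), and we prove it in the form that we need.

\begin{proposition}\label{rigid}
Let $P$ and $\hat P$ be operators as in Lemma \ref{tat} on $M$ and $\hat M$, with
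real coefficients and domains $H^2\cap H^1_0$. Let $J:L^2(M)\to L^2(\hat M)$ be an
isomorphism with $JPJ^{-1}=\hat P$. Suppose that $J\f=\f$ for $\f\in L^2(\cO)$,
and that $(Jy)|_\cO=y|_\cO$ for $y\in L^2(M)$. Then $\psi^*(Jy)=\kappa_0y$ for an
isometry $\psi:M\to\hat M$ and a positive $\kappa_0\in C^\infty(M)$. On $\cO$,
$\psi$ is the identity and $\kappa_0=1$.
\end{proposition}

\begin{proof}
We identify bounded functions with multiplication operators. Call an open set
$V\subset M$ \emph{good} if there is a diffeomorphism $\psi$ of $V$ onto an open
subset of $\hat M$ such that
\[
JFJ^{-1}=F\circ\psi^{-1}
\]
for every bounded Borel function $F$ on $V$, both functions being extended by
zero. The set $\cO$ is good. The maps attached to two good sets agree on their
overlap. Disjoint good sets have disjoint images, since the product of their
indicators is zero. Hence the union $V$ of all good sets is good.

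For $y\in L^2(V)$ we have $\psi^*(Jy)=\kappa_0y$, where $\kappa_0=\psi^*(J1_V)$.
The operator $J$ maps $C_c^\infty(M^\circ)$ into the domains of all powers of
$\hat P$, so $\kappa_0$ is smooth. The same argument for $J^{-1}$ shows that
$\kappa_0$ does not vanish. Comparing principal symbols in $JP=\hat PJ$, we see
that $\psi^*\hat g=g$ on $V$.

Let $V'\subset V$ be open and nonempty, and put $\hat V'=\psi(V')$. We have
$J\cC(\tau)=\hat\cC(\tau)J$ and $J1_{V'}=1_{\hat V'}J$. By Lemma \ref{tat}, $J$
maps $L^2(M\setminus V'_r)$ onto $L^2(\hat M\setminus\hat V'_r)$. The same holds
for $(J^*)^{-1}$, which intertwines $P^*$ and $\hat P^*$. Taking orthogonal
complements, we find that $J$ maps $L^2(V'_r)$ onto $L^2(\hat V'_r)$. Thus
\[
J1_{V'_r}J^{-1}=1_{\hat V'_r}\qquad(r>0).
\]
Integrating in $r$ and shrinking $V'$ to a point, we obtain
\begin{equation}\label{dist}
J\,d_g(a,\cdot)\,J^{-1}=d_{\hat g}(\psi(a),\cdot)\qquad(a\in V).
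\end{equation}
Conjugation by $J$ respects products and bounded pointwise limits. If it takes
finitely many real multiplication operators to real multiplication operators, it
therefore respects all bounded Borel functions of them.

Suppose that $V\neq M$. Then there are $a_k\in V$ converging to some $x\notin V$.
Note that $x\notin\cO$, so $x\in M^\circ$. The points $\psi(a_k)$ cannot accumulate
at $\pa\hat M\subset\cO$, because $\psi$ is injective and is the identity on $\cO$.
So there is $r>0$ such that, for large $k$, the balls of radius $3r$ about $a_k$
and $\psi(a_k)$ are strongly convex and lie in the interiors.

Fix such a $k$ with $d_g(a_k,x)<r$, and let $V''$ and $\hat V''$ be the balls of
radius $r$ about $a_k$ and $\psi(a_k)$. By \eqref{dist},
\[
J\,1_{V''}d_g(a,\cdot)^2J^{-1}=1_{\hat V''}d_{\hat g}(\psi(a),\cdot)^2 .
\]
Differentiate in $a$ at $a_k$, using
$\nabla_a\,d_g(a,x')^2=-2\exp_a^{-1}x'$. We find that $J$ conjugates the normal
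coordinates on $V''$ to those on $\hat V''$, in orthonormal frames related by
$d\psi(a_k)$. Hence $V''$ is good. It contains $x$, which is a contradiction.

So $V=M$. The set $\psi(M)$ is open and compact, hence equal to $\hat M$. Finally
$\kappa_0>0$, since it never vanishes and equals $1$ on $\cO$.
\end{proof}

The last proposition carries an identification made at one instant to later times.

\begin{proposition}\label{cont}
Let $\hat M=M$ and $0<s<T$, and suppose that $(y,y)\in Y_s$ for all $y\in L^2(M)$.
Let $t\in[s,T)$, and suppose that a light ray of the first equation through $(t,x)$
meets $Q_\cO$ after time $t$. Then $b-\hat b$ and all coefficients of $P-\hat P$
vanish at $(t,x)$.
\end{proposition}

\begin{proof}
By Proposition \ref{str}(iv), $Y_t$ contains the diagonal of $L^2\times L^2$. Let
$\Lambda$ be $P(t)-\hat P(t)$ or $b(t)-\hat b(t)$, and let
$y\in C_c^\infty(M^\circ)$. Apply Proposition \ref{str}(iii) to $(y,y)$ and subtract
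a diagonal element. This gives $(\Lambda y,0)\in Y_t$, and hence
\begin{equation}\label{silent}
S_0(\cdot,t)\Lambda y=0\quad\text{in }(t,T)\times\cO .
\end{equation}
By density, \eqref{silent} holds for all $y\in H^2$ with compact support in
$M^\circ$.

The points $x$ in the statement form an open set $V\subset M^\circ$. Suppose that
$\Lambda\ne0$ on $V$, and choose $x_0\in V$ at which the principal symbol of
$\Lambda|_V$ is a nonzero polynomial. The velocities of the light rays from
$(t,x_0)$ which later meet $Q_\cO$ form a nonempty open subset of the unit sphere.
So one of them equals $\xi^\sharp/|\xi|$ for a covector $\xi$ at which $\Lambda$ is
elliptic. Take $y\in H^2$ with compact support in $V$ and $(x_0,\xi)\in WF(y)$. Then
$(x_0,\xi)\in WF(\Lambda y)$, and Lemma \ref{prop}(ii) contradicts \eqref{silent}.
\end{proof}

\section{Proof of Theorem \ref{th1}}

The proof has five steps.

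\medskip
{\bf Step 1.} \emph{One source gives all sources.} By Proposition \ref{law}, the
pair of initial states, with $c=1$, belongs to $N_0$. By \eqref{inv} and Proposition
\ref{str}(i), $(f(s),f(s))\in Y_s$ for every $s<T$. Condition \ref{cf} and
\eqref{closed} give $(\f,\f)\in Y_0$ for all $\f\in L^2(\cO)$. Proposition
\ref{str}(iv) then gives $(\f,\f)\in Y_s$ for all $s<T$. This says that
\[
1_\cO S_h(t,s)1_\cO=1_\cO\hat S_h(t,s)1_\cO\qquad(0\le s\le t\le T,\ h\in L^1).
\]
The two volumes agree on $\cO$, so we may transpose by \eqref{dual}. Thus
\begin{equation}\label{all}
(\f,\f)\in Y_s\cap Y_s^\dagger\qquad(\f\in L^2(\cO),\ 0\le s<T).
\end{equation}
Condition \ref{cg} has not been used so far.

\medskip
{\bf Step 2.} \emph{The second equation satisfies Condition \ref{cg}.} Let $\gamma$
and $\hat\gamma$ be light rays of the two equations which pass through a point
$(s,x)\in Q_\cO$ with the same velocity. Take the Cauchy data of Lemma
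\ref{prop}(iii), supported in $\cO$, for both equations. By \eqref{all} and
Proposition \ref{str}(ii), the two solutions agree in $(s,T)\times\cO$. So after time
$s$, as long as both rays exist, they have the same intersection with $Q_\cO$. A ray
can end before time $T$ only by reaching the boundary, which lies in $\cO$. Hence the
two rays end at the same time. The dual equations give the same conclusions before
time $s$.

By Condition \ref{cg} and compactness, there are $\delta>0$ and a compact set
$K\subset\cO$ such that every light ray of the first equation which exists at time
$t_*$ meets both
\begin{equation}\label{K}
[\delta,t_*]\times K\qquad\text{and}\qquad[t_*,T-\delta]\times K .
\end{equation}
Parametrize the light rays of the second equation which exist at time $t_*$ by the
unit sphere bundle of $(\hat M^\circ,\hat g(t_*))$. Let $\Sigma$ be the set of those
that meet $Q_\cO$. It is open, and it meets every component of the bundle. By the
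previous paragraph, each ray in $\Sigma$ meets both sets \eqref{K}.

A ray outside $\Sigma$ stays in the compact set $\hat M\setminus\cO$ throughout
$(0,T)$. Nearby rays therefore miss the sets \eqref{K}, and are outside $\Sigma$ too.
So $\Sigma$ is also closed, and it is the whole bundle. This proves Condition
\ref{cg} for the second equation, with the same $t_*$.

\medskip
{\bf Step 3.} \emph{Observability.} We adapt the compactness--uniqueness argument of
\cite{BLR}. Proposition \ref{str} takes the place of invariance under time
translations. Some such replacement is needed, since the geometric control condition
does not in general give observability for deterministic time-dependent equations
\cite{LLZ}.

Consider either equation. Let $u$ solve \eqref{ctrl} with $h=0$, $c=0$ and
$(u,u_t)(t_*)=Z\in H_-$. We claim that
\begin{equation}\label{reg}
u\in H^1((t_*,T)\times\cO)\quad\Longrightarrow\quad Z\in H .
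\end{equation}
For $s>t_*$ close to $t_*$, every light ray through $\{s\}\times(M\setminus\cO)$ meets
$(t_*,T)\times\cO$. By Lemma \ref{prop}(i), $u\in H^1(I\times M)$ for an open interval
$I\ni s$. Since $u$ is a solution by transposition, $\int u(v_{tt}-P^*v)=0$ for all
smooth $v$ which vanish on $\pa M$ and have compact time support in $I$. Green's formula
then shows that the trace of $u$ on $I\times\pa M$ is zero. So $(u,u_t)(t)\in H$ for
almost every $t\in I$, and \eqref{reg} follows.

By \eqref{reg}, $H$ is complete for the norm on the right of the next inequality. The
open mapping theorem gives
\begin{equation}\label{obs}
\|Z\|_H\le C\big(\|u\|_{H^1((t_*,T)\times\cO)}+\|Z\|_{H_-}\big).
\end{equation}

Call $Z\in H_-$ \emph{invisible} if, for every $h$, the solution of \eqref{ctrl} with
$c=0$ and state $Z$ at time $t_*$ vanishes in $(t_*,T)\times\cO$. By \eqref{reg},
\eqref{obs} and the compactness of $H\subset H_-$, the invisible states form a
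finite-dimensional subspace of $H$.

Let $Y=\{p:(0,p)\text{ is invisible}\}\subset L^2$, and apply Proposition \ref{str} to
this one equation. By (ii), $Y\subset H^1_0$ and its elements vanish on $\cO$. By (iii),
$P(t_*)Y\subset Y$. If $Y\ne0$, its complexification contains an eigenfunction of
$P(t_*)$ which vanishes on $\cO$. This contradicts unique continuation from open sets
for second order elliptic equations \cite{Ar}. So $Y=0$, and (i) shows that
\begin{equation}\label{noinv}
\text{the only invisible state is zero.}
\end{equation}
The same holds for both dual equations at time $T-t_*$.

\medskip
{\bf Step 4.} \emph{The frozen operators are similar.} Let
$\mathcal G\subset H\times\hat H$ be the closed space of pairs $(Z,\hat Z)$ which, with
$c=0$, belong to $N_{t_*}$. By \eqref{noinv} for the second equation, the projection
$\mathcal G\to H$ is injective. By \eqref{obs} for the second equation and the energy
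inequality for the first,
\[
\|\hat Z\|_{\hat H}\le C\big(\|Z\|_H+\|\hat Z\|_{\hat H_-}\big)
\qquad\text{on }\mathcal G .
\]
The last term is compact, so the projection has closed range.

By \eqref{all} and \eqref{inv}, this range contains the state at time $t_*$ of
$S_h(\cdot,s)\f$, for all $h$, all $s\le t_*$ and all $\f\in L^2(\cO)$. Every
continuous functional on $H$ has the form
$(y,p)\mapsto\la p,v_0\ra-\la y,v_1\ra$ with $(v_0,v_1)\in H_-$. Suppose that it
annihilates these states. Then, for every $h$, the solution of $v_{tt}=(P^*+hb)v$ with
data $(v_0,v_1)$ at $t_*$ vanishes in $(0,t_*)\times\cO$. By \eqref{noinv} for the dual
equation, $(v_0,v_1)=0$. So the projection is onto. By symmetry, $\mathcal G$ is the
graph of an isomorphism from $H$ onto $\hat H$.

Apply Proposition \ref{str}(i) to the elements of $\mathcal G$, and use \eqref{noinv}
for uniqueness. We find that $Y_{t_*}\cap L^2$ is the graph of an isomorphism
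\[
J:L^2(M)\to L^2(\hat M),\qquad JH^1_0(M)=H^1_0(\hat M).
\]
By \eqref{all}, $J\f=\f$ for $\f\in L^2(\cO)$. By Proposition \ref{str}(ii), $Jy=y$ on
$\cO$.

Let $y\in H^2\cap H^1_0$. By Proposition \ref{str}(iii),
$(P(t_*)y,\hat P(t_*)Jy)\in Y_{t_*}$. Hence
\[
\big(0,\ \hat P(t_*)Jy-JP(t_*)y\big)\in Y_{t_*},
\]
and \eqref{noinv} gives $\hat P(t_*)Jy=JP(t_*)y$. In particular $Jy\in H^2\cap H^1_0$,
by elliptic regularity. The same argument applies to $J^{-1}$, so
$JP(t_*)J^{-1}=\hat P(t_*)$.

\medskip
{\bf Step 5.} \emph{Conclusion.} By Proposition \ref{rigid},
$\psi^*(Jy)=\kappa_0y$. Replace $\hat z$ by $J^{-1}\hat z$. The second equation
becomes an equation of the form \eqref{red} on $M$, with the same record and the same
coefficients on $Q_\cO$. Now $Y_{t_*}\cap L^2$ is the diagonal. Proposition \ref{cont}
gives $P=\hat P$ and $b=\hat b$ in $\cD\cap\{t\ge t_*\}$.

For $s\le t_*$ and $\f\in L^2(\cO)$, the pair $(S_h(t_*,s)\f,\hat S_h(t_*,s)\f)$ lies
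in $Y_{t_*}$, by \eqref{all}, \eqref{inv} and Proposition \ref{str}(i). Its two entries
are therefore equal on all of $M$. Transposing by \eqref{dual}, we get
$(y,y)\in Y^\dagger_{T-t_*}$ for all $y\in L^2(M)$. Proposition \ref{cont} for the dual
equations gives $P=\hat P$ and $b=\hat b$ in $\cD\cap\{t\le t_*\}$.

Finally, let $u$ and $\hat u$ be the solutions in Proposition \ref{law}. For
$t\le t_*$, \eqref{inv} and Proposition \ref{str}(i),(iv) give
\[
(u(t),\hat u(t))\in Y_t\cap L^2\subset Y_{t_*}.
\]
So $u(t)=\hat u(t)$. Thus $z^\beta=\hat z^\beta$ in $[0,t_*]\times M$ for absolutely
continuous $\beta$, and by continuity for every $\beta$. Undoing \eqref{rho}, we obtain
the three properties of Definition \ref{equiv} with
$\kappa=\kappa_0\,\psi^*\hat\rho/\rho$. \qed

\section{Proof of Theorem \ref{th2}}

Step 1 of Section 3 applies, so \eqref{all} holds. On $[t_*-R,t_*+R]$ we have
$\rho=1$ and $\hat\rho=1$, and $P$, $\hat P$ are self-adjoint and independent of $t$.
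Let $\cC$ and $\hat\cC$ be as in Lemma \ref{tat}. Taking $h=0$ in \eqref{all} and
differentiating in time gives
\[
1_\cO\cC(\tau)1_\cO=1_\cO\hat\cC(\tau)1_\cO\qquad(|\tau|\le2R).
\]
We also have
\begin{equation}\label{cos}
2\cC(\tau)\cC(\tau')=\cC(\tau+\tau')+\cC(\tau-\tau').
\end{equation}
As usual in the boundary control method, it follows that
\[
J:\ \cC(\tau)\f\longmapsto\hat\cC(\tau)\f\qquad(|\tau|\le R,\ \f\in L^2(\cO))
\]
preserves inner products. By Lemma \ref{tat}, these vectors span dense subspaces of
$L^2(M)$ and $L^2(\hat M)$, even when $R$ is slightly decreased. So $J$ extends to a
unitary operator, and \eqref{cos} gives $J\cC(\delta)=\hat\cC(\delta)J$ for small
$\delta$. Passing to generators, we get $JPJ^{-1}=\hat P$.

Since $J$ is unitary and fixes $L^2(\cO)$, we have $Jy=y$ on $\cO$. Proposition
\ref{rigid} applies, and $\kappa_0=1$ by unitarity. After identifying the manifolds by
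$\psi$, we have $P=\hat P$ on $[t_*-R,t_*+R]$.

For $0\le\tau\le R$, the function $\cC(\tau)\f$ is the velocity at time $t_*$ of both
$S_0(\cdot,t_*-\tau)\f$ and $\hat S_0(\cdot,t_*-\tau)\f$. By \eqref{all}, \eqref{inv},
Proposition \ref{str}(i) and density, $Y_{t_*}$ contains the diagonal. For the same
reason $Y^\dagger_{T-t_*}$ contains it. Two applications of Proposition \ref{cont} give
$P=\hat P$ and $b=\hat b$ in $\cD$.

If $(y,0)\in Y_{t_*}\cap L^2$, then $\cC(\tau)y=0$ in $\cO$ for $0\le\tau\le R$. As
$\cC$ is even, Lemma \ref{tat} gives $y=0$. Hence $Y_{t_*}\cap L^2$ is exactly the
diagonal, and the last paragraph of Section 3 completes the proof. \qed

\section{Proof of Theorem \ref{th3}}

We may assume $\e\le1$. Put $I=[T_1,T_2]$, and use the volume of $g(0)$ for both
equations. Let $U(t,s)$ be the noise-free evolution on $H$, and put
\[
A=\begin{pmatrix}0&1\\P&0\end{pmatrix},\qquad
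E=\begin{pmatrix}0&0\\b&0\end{pmatrix},\qquad
\mathbf J(s)=\hat U(s,T_1)U(T_1,s)
=\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix}.
\]

{\bf Step 1.} Given $Z\in H$, take the source provided by assumption 1, extended by
zero. With $u=\E z^f$ we have
\[
z^f(t)=u(t)+\int_0^tS_0(t,s)\,b(s)z^f(s)\,dB(s).
\]
Use the It\^o isometry in the space $H^1((T_2,T)\times\cO)$, and then Jensen's
inequality. With norms taken in this space, we get
\[
\|u-\hat u\|^2
+\int_I\big\|S_0(\cdot,s)b(s)u(s)-\hat S_0(\cdot,s)\hat b(s)\hat u(s)\big\|^2ds
\le C\e^2\|Z\|_H^2 .
\]
After time $T_2$, each of these differences solves the common noise-free equation.
Assumption 2 therefore gives $\|U(T_2,T_1)-\hat U(T_2,T_1)\|\le C\e$ and
\[
\int_I\big\|\big[U(T_2,s)E(s)U(s,T_1)-\hat U(T_2,s)\hat E(s)\hat U(s,T_1)\big]Z
\big\|_H^2ds\le C\e^2\|Z\|_H^2 .
\]
The first bound implies $\|\hat U(s,T_2)U(T_2,s)-\mathbf J(s)\|\le C\e$. Multiplying
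the integrand of the second by $\hat U(s,T_2)$, we obtain
\begin{equation}\label{Rb}
\int_I\|\mathbf R(s)U(s,T_1)Z\|^2_Hds\le C\e^2\|Z\|_H^2,
\end{equation}
where
\[
\mathbf R=\mathbf JE-\hat E\mathbf J
=\begin{pmatrix}J_{12}b&0\\J_{22}b-\hat bJ_{11}&-\hat bJ_{12}\end{pmatrix}.
\]

Let $\mathcal T$ be the space of smooth functions on $I\times M$ which vanish near
$I\times\pa M$. Each $W\in\mathcal T^2$ satisfies
\[
W(s)=U(s,T_1)\Big[W(T_1)+\int_{T_1}^sU(T_1,r)(W'-AW)(r)\,dr\Big].
\]
By \eqref{Rb} and Minkowski's inequality,
\begin{equation}\label{RW}
\|\mathbf RW\|_{L^2(I;H)}\le C\e\|W\|_{C^2}.
\end{equation}

{\bf Step 2.} Call a family of operators $F(s)$ \emph{small} if, for every $m$ and
$\theta\in(0,1)$, there are $k$ and $C$ such that
\[
\|\la Fy,w\ra\|_{C^m(I)}\le C\e^\theta\|y\|_{C^k}\|w\|_{C^k}
\qquad(y,w\in\mathcal T).
\]
Here $k$ depends only on $m,\theta$ and the dimension, and $C$ is as in the theorem.
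Smallness is preserved by differentiation in $s$ and by integration from $T_1$. It is
also preserved by composition, on either side, with differential operators whose
coefficients obey the a priori bounds.

Tested against elements of $\mathcal T$, the identity
$\mathbf J'=\hat A\mathbf J-\mathbf JA$ holds. In components,
\begin{equation}\label{Jeq}
\begin{aligned}
J_{11}'&=J_{21}-J_{12}P,&\qquad J_{12}'&=J_{22}-J_{11},\\
J_{21}'&=\hat PJ_{11}-J_{22}P,& J_{22}'&=\hat PJ_{12}-J_{21}.
\end{aligned}
\end{equation}
Since $\mathbf J$ is bounded on $H$, iteration of \eqref{Jeq} bounds each derivative of
$\la J_{ij}y,w\ra$ by $C\|y\|_{C^k}\|w\|_{C^k}$, for some $k$. Interpolating these
bounds with \eqref{RW} shows that the entries of $\mathbf R$ are small.

As $|b|$ is bounded below, $J_{12}$ is small. By \eqref{Jeq} and $\mathbf J(T_1)=1$, so
are
\[
J_{22}-J_{11}=J_{12}',\qquad
J_{11}+J_{22}-2=\int_{T_1}^s(\hat PJ_{12}-J_{12}P)\,dr .
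\]
Thus $J_{11}-1$ and $J_{22}-1$ are small, and so is $J_{21}=J_{11}'+J_{12}P$. The
equation for $J_{21}'$ now shows that $P-\hat P$ is small. The lower left entry of
$\mathbf R$ shows that $b-\hat b$ is small.

Let $\Lambda$ be either difference, and fix $y\in C_c^\infty(M^\circ)$. The function
$\Lambda y$ is supported in the compact set $I\times(M\setminus\cO)$. It is
$O(\e^\theta)$ in a Sobolev norm of negative order, and its derivatives are bounded a
priori. By interpolation, $\|\Lambda y\|_{C^{m+1}}\le C\e^{\theta^2}$. Take for $y$
cut-off polynomials of degree at most two in finitely many charts. This bounds
$b-\hat b$ and the coefficients of $P-\hat P$ in $C^{m+1}$, and hence the left-hand side
of \eqref{stab}, by $C\e^{\theta^2}$. Since $\theta<1$ is arbitrary, \eqref{stab}
follows. \qed

\section{A state observation problem in an unknown medium}

We return to the setting of \cite{Lu}. Let $G\subset\R^n$, $n\ge2$, be a bounded domain
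with smooth boundary $\Gamma$. For some $\delta>0$, let
$\cO=\{x\in\overline G:\operatorname{dist}(x,\Gamma)<\delta\}$. Consider
\begin{equation}\label{dom}
\left\{
\begin{array}{ll}
\displaystyle dz_t-\sum_{i,j}\big(b^{ij}(t,x)z_{x_i}\big)_{x_j}dt
=(b_3z+f)\,dt+b_4z\,dB(t)&\text{in }(0,T)\times G,\\[1mm]
z=0&\text{on }(0,T)\times\Gamma,\\[1mm]
z(0)=z_0,\quad z_t(0)=z_1&\text{in }G,
\end{array}\right.
\end{equation}
where $(b^{ij})$ is smooth, symmetric and positive definite. This is an instance of
\eqref{sys} with $g=(b^{ij})^{-1}$. In \cite{Lu} the state is identified when the
equation is known. We can now identify it when the equation is known only near
$\Gamma$, provided that the conformal class of $(b^{ij})$ is known at one instant. The
last requirement holds for all isotropic media $b^{ij}=c(t,x)^2\delta^{ij}$.

\begin{theorem}\label{th4}
Consider two equations \eqref{dom} satisfying the standing assumptions of Section 1.
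Assume Condition \ref{cf}, and Condition \ref{cg} for the first equation. Suppose that
$(\hat b^{ij}(t_*,x))$ is a scalar multiple of $(b^{ij}(t_*,x))$ for every $x$. If the
laws of the records are not mutually singular, then
\[
(z_0,z_1)=(\hat z_0,\hat z_1)\ \text{ in }G,\qquad
b^{ij}=\hat b^{ij},\quad b_3=\hat b_3,\quad b_4=\hat b_4\ \text{ in }\cD .
\]
\end{theorem}

\begin{proof}
Let $\psi$ and $\kappa$ be given by Theorem \ref{th1}. Since $b_1=\hat b_1=0$, $\kappa$
does not depend on $t$. Condition \ref{cg} gives $\{t_*\}\times\overline G\subset\cD$.
So $\psi$ is a conformal transformation of $(G,g(t_*))$ which is the identity on an open
set. It is therefore the identity. For $n=2$ this holds because $\psi$ is holomorphic in
isothermal coordinates. For $n\ge3$ it holds because a conformal transformation is
determined by its $2$-jet at a point \cite[Chapter IV]{Ko}.

Thus $b^{ij}=\hat b^{ij}$ in $\cD$. The first order terms of
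$\cL=\kappa^{-1}\hat\cL\kappa$ at time $t_*$ give $\sum_ib^{ij}\kappa_{x_i}=0$ for all
$j$. Hence $\kappa=1$, and the assertions follow from Definition \ref{equiv}.
\end{proof}

\section{Further comments and open problems}

\begin{itemize}
\item {\bf A deterministic version.} In Theorems \ref{th1} and \ref{th2}, probability
enters only through Proposition \ref{law}. The coefficients are therefore also
determined by the records of the deterministic equations \eqref{ctrl}, as $h$ varies.
For $b=1$, this amounts to adding an arbitrary potential which depends on time only.
Our method gives no information from the single choice $h=0$.

\item {\bf Weaker assumptions.} We do not know whether Theorem \ref{th1} holds when
light rays are trapped and the medium is never at rest. Condition \ref{cg} provides a
bounded $J$, and Proposition \ref{rigid} needs this. The proof also requires
deterministic coefficients and \eqref{nondeg}. It would be interesting to allow a noise
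which vanishes on an open set, and to observe only the normal derivative on part of the
boundary.

\item {\bf Reconstruction from one path.} Theorem \ref{th3} uses all sources and
averages over the noise. We prove no stability estimate for the single source of
Condition \ref{cf}. We also do not construct a procedure which recovers the coefficients
from one sample path among all candidates at once; compare Remark \ref{meaning}.

\item {\bf Semilinear equations.} Proposition \ref{str} relies on superposition. A
nonlinear substitute would be the first step towards determining the functions $F$ and
$K$ in the semilinear equation of \cite[Section 5]{Lu} from one measurement.
\end{itemize}

\end{document}
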